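# A Sharp Lower Bound for Two-Step Methods for Generalized Variational Inequalities under a Minty Condition

Claude

*Autonomous unpublished manuscript*

We study Chen's two-step method for generalized variational inequalities in $R^n$, and we allow its second step to combine several of the directions found so far. The mapping is Lipschitz continuous with compact convex values, a Minty condition replaces pseudomonotonicity, and a projection-type error bound holds locally. For every $n\ge3$ and every backtracking factor, we construct a problem and starting points for which the error after $k$ iterations is at least of order $k^{-1/2}$. This holds for all selections from the mapping, all nonnegative stepsizes, and up to $n-2$ directions per step. Hence no stepsize rule improves the known rate on this class. The number $n-2$ is sharp: with $n-1$ directions per step, suitable selections and stepsizes give $R$-linear convergence on every problem of the class.

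## 1. Introduction

Consider a nonempty closed convex set $X\subset R^n$ and a multivalued mapping $F:X\to2^{R^n}$. The generalized variational inequality (GVI) asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

$$\langle\omega^*,x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1}$$

We write $X^*$ for the set of such points $x^*$. If $F$ is pseudomonotone, then the following *Minty condition* holds:

$$\langle\zeta,y-x^*\rangle\ge0,\quad\forall x^*\in X^*,\ y\in X,\ \zeta\in F(y).\tag{2}$$

Two-step methods first find a direction by a line search and then take a projected step along it. For single-valued mappings, Iusem and Svaiter [1] proposed a short step, Solodov and Svaiter [2] proposed a long one, and Wang, Xiu, and Wang [3] unified these choices. Rates under error bounds were studied in [4, 5], and multivalued methods appear in [6, 7]. Methods that retain all earlier separating halfspaces were shown to converge in [8, 9].

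In [10], Chen extended the framework of [3] to the GVI. For a Lipschitz continuous pseudomonotone mapping with a local error bound, Theorem 17 of [10] gives

$$d(x^k,X^*)=O(k^{-1/2})\tag{3}$$

on a general set $X$, and a linear rate when $X=R^n$. The proof of (3) uses pseudomonotonicity only through (2). It also uses only the decrease guaranteed by the shortest admissible step, although the method is designed to permit long steps. Moreover, the method is free to select its elements of $F$. Can these freedoms be used to improve (3)? We know of no earlier lower bound that addresses this question.

In this paper, we answer it for Lipschitz continuous mappings with compact convex values that satisfy (2) and the error bound. Already in $R^3$ there is such a problem on which every choice of selections and stepsizes is as slow as (3), even a choice made with knowledge of the solution. In $R^n$ the same is true if each step may combine $n-2$ of the directions found so far (Theorem 13). With $n-1$ directions, an explicit rule converges $R$-linearly (Theorem 19). The mapping of Theorem 13 is not pseudomonotone. Under the literal hypotheses of [10], we show only that (3) is attained by the shortest step (Example 9).

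Section 2 collects the assumptions and some known facts, Section 3 proves the two bounds, and Section 4 discusses their scope.

## 2. Preliminaries

Let $P_X$ be the projection onto $X$, and let $N_X(z)$ be the normal cone of $X$ at $z$. The following facts are standard.

**Lemma 1.** *For $x,w\in R^n$ and $z\in X$, the following statements hold:*

- (i) *$z=P_X(x)$ if and only if $x-z\in N_X(z)$, that is, $\langle z-x,y-z\rangle\ge0$ for all $y\in X$;*
- (ii) *$P_X$ is nonexpansive;*
- (iii) *if $z=P_X(x-w)$ and $y\in X$, then $\|z-y\|^2\le\|x-y\|^2-\|z-x\|^2-2\langle w,z-y\rangle$.*

For $x\in X$ and $\xi\in F(x)$, the projection residue is $r(x,\xi)=x-P_X(x-\xi)$. With $r=r(x,\xi)$ and $z=x-r$, Lemma 1(i) gives

$$\langle\xi,z-y\rangle\le\langle r,z-y\rangle,\quad\forall y\in X.\tag{4}$$

In particular, $\langle\xi,r\rangle\ge\|r\|^2$, and $r=0$ implies $x\in X^*$.

**Lemma 2** (Minkowski and Radon; see [11]). *Let $A\subset R^n$ be nonempty, compact, and convex, and let $\xi$ be its centroid in its affine hull. If a linear function $f$ is nonnegative on $A$, then $\max_Af\le(n+1)f(\xi)$.*

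**Assumption 3.** We require that

- (i) $F$ has nonempty compact convex values and is Lipschitz continuous on $X$ in the Hausdorff metric, with constant $L>0$;
- (ii) $X^*$ is nonempty and (2) holds;
- (iii) there are $\mu,\delta>0$ such that $d(x,X^*)\le\mu\|r(x,\xi)\|$ whenever $x\in X$, $\xi\in F(x)$, and $\|r(x,\xi)\|\le\delta$.

**Remark 4.** Condition (2) is the natural hypothesis here, because a continuous pseudomonotone mapping has only one direction at each interior point (cf. [12]). Indeed, let $x\in\operatorname{int}X$, let $\xi,\xi'\in F(x)$, and suppose $\langle\xi,w\rangle\ge0$. By pseudomonotonicity, $\langle\zeta,w\rangle\ge0$ for all $\zeta\in F(x+tw)$ and small $t>0$. Lower semicontinuity then gives $\langle\xi',w\rangle\ge0$. Hence $\xi'$ is a nonnegative multiple of $\xi$.

**Lemma 5** (cf. [9, Proposition 2.3]). *Under Assumption 3, the set $X^*$ is closed, and (1) holds for every $x^*\in X^*$ and every $\omega^*\in F(x^*)$.*

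*Proof.* Let $x^*\in X$ satisfy $\langle\zeta,y-x^*\rangle\ge0$ for all $y\in X$ and $\zeta\in F(y)$. Given $x\in X$ and $\omega^*\in F(x^*)$, choose $\zeta_t\in F(x^*+t(x-x^*))$ with $\zeta_t\to\omega^*$ as $t\downarrow0$. Then $\langle\zeta_t,x-x^*\rangle\ge0$, and (1) follows in the limit. By this and (2), $X^*$ is exactly the set of such points $x^*$, which is closed. $\square$

## 3. Main Results

We consider the following scheme, in which the integer $p\ge1$ bounds the number of directions used in one step.

**Algorithm 6.** Fix $\sigma,\gamma\in(0,1)$ and $x^0\in X$. For $k=0,1,\dots$, stop if $x^k\in X^*$, and otherwise perform the following steps.

*Step 1.* Select $\xi^k\in F(x^k)$ and put $r^k=r(x^k,\xi^k)$. Let $m_k$ be the least integer $m\ge0$ for which some $\zeta\in F(x^k-\gamma^mr^k)$ satisfies

$$\langle\zeta,r^k\rangle\ge\sigma\|r^k\|^2.\tag{5}$$

Put $\eta_k=\gamma^{m_k}$ and $y^k=x^k-\eta_kr^k$. Select $\zeta^k\in F(y^k)$ satisfying (5).

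*Step 2.* Select stepsizes $\alpha_{k,0},\dots,\alpha_{k,k}\ge0$, at most $p$ of them positive, and put

$$x^{k+1}=P_X\Big(x^k-\sum_{i=0}^k\alpha_{k,i}\zeta^i\Big).\tag{6}$$

Throughout, we write

$$\ell_i(x)=\langle\zeta^i,x-y^i\rangle,\qquad h_i=\ell_i(x^i)=\eta_i\langle\zeta^i,r^i\rangle.$$

By (2), $\ell_i\le0$ on $X^*$. Chen's method [10, Algorithm 9] is the case in which only $\alpha_{k,k}$ is positive and

$$\alpha_{k,k}\ge h_k/\|\zeta^k\|^2,\qquad\ell_k(x^{k+1})\ge0.\tag{7}$$

The letters $c$ and $C$ denote positive constants that may depend on the problem and the run, but not on the iteration index. The next two statements are essentially the analysis of [4, 10]. We include them to confirm that (3) holds under Assumption 3.

**Lemma 7.** *Under Assumption 3, the following statements hold for every $x^*\in X^*$:*

- (i) *$\eta_k\ge\underline\eta:=\min\{1,\gamma(1-\sigma)/L\}$, and hence $h_k\ge\sigma\underline\eta\|r^k\|^2>0$;*
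- (ii) *$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^k\|^2-2\sum_i\alpha_{k,i}\ell_i(x^{k+1})$;*
- (iii) *if only $\alpha_{k,i}$ is positive, $\alpha_{k,i}\ge\ell_i(x^k)/\|\zeta^i\|^2>0$, and $\ell_i(x^{k+1})\ge0$, then*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\ell_i(x^k)^2/\|\zeta^i\|^2.$$

*Proof.* For $\eta\in(0,1]$, some $\zeta\in F(x^k-\eta r^k)$ lies within $L\eta\|r^k\|$ of $\xi^k$. It satisfies $\langle\zeta,r^k\rangle\ge(1-L\eta)\|r^k\|^2$, which proves (i). Part (ii) follows from Lemma 1(iii) and $\ell_i(x^*)\le0$. For (iii), put $\beta=\ell_i(x^k)/\|\zeta^i\|^2$ and $e=\|x^{k+1}-x^k\|$. The decrease in (ii) is at least

$$e^2+2\beta\ell_i(x^{k+1})\ge e^2+2\beta\big(\ell_i(x^k)-\|\zeta^i\|e\big)\ge\beta^2\|\zeta^i\|^2.\qquad\square$$

**Proposition 8.** *Let Assumption 3 hold, and let an infinite run of Algorithm 6 satisfy*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{h_k^2}{4\|\zeta^k\|^2},\quad\forall k,\ \forall x^*\in X^*.\tag{8}$$

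*Then $\{\zeta^k\}$ is bounded, $\{x^k\}$ converges to some $\bar x\in X^*$, and*

$$\|x^k-\bar x\|\le C\|r^k\|,\qquad\|x^k-\bar x\|\le C/\sqrt{k+1}.$$

*In particular, this holds for Chen's method.*

*Proof.* By (8), the iterates are bounded and $d_k=d(x^k,X^*)$ is nonincreasing. Assumption 3(i) then bounds $\xi^k$, $r^k$, $y^k$, and $\zeta^k$. Assumption 3(iii) gives $d_k\le\max\{\mu,d_0/\delta\}\|r^k\|$. Thus (8) and Lemma 7(i) yield $d_{k+1}^2\le d_k^2-cd_k^4$, whence $d_{k+1}^{-2}\ge d_k^{-2}+c$.

Applying (8) with a solution nearest to $x^k$, we get $\|x^j-x^k\|\le2d_k$ for $j\ge k$. So $x^k\to\bar x\in X^*$ and $\|x^k-\bar x\|\le2d_k$. Finally, (7) implies (8) by Lemma 7(iii). $\square$

For the shortest step in (7), it is easy to see that this rate is attained under the hypotheses of [10].

**Example 9.** Let $X=R_+\times R$ and $F(x)=\{(1-\sigma)x+(1,0)\}$. This mapping is strongly monotone, $X^*=\{0\}$, and $\|r(x,\xi)\|\ge(1-\sigma)\|x\|$. At $x^k=(0,s_k)$ with $0<s_k\le1$, we have $m_k=0$ and $\zeta^k=(1,\sigma(1-\sigma)s_k)$. The shortest step gives $x^{k+1}=(0,s_{k+1})$ with $s_k(1-s_k^2/16)\le s_{k+1}\le s_k$. Hence $s_{k+1}^{-2}\le s_k^{-2}+1$, and $\|x^k\|\ge(k+1)^{-1/2}$ if $s_0=1$.

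In this example, a longer step restores linear convergence. We now construct a problem on which no stepsize does. Let $n\ge3$ and $q=n-1$. Write $x=(u,s)\in R^q\times R$ and $s_+=\max\{s,0\}$, and set

$$X=\Big\{(u,s):u\ge0,\ \ s_+^2\le\sum_{j=1}^qu_j\le1\Big\}.\tag{9}$$

The idea is to make the line search stop beyond the solution, where each available direction pushes hard on at most one coordinate $u_j$. The projection then moves the mass to another coordinate and barely changes $s$. The resulting cubic recursion is the one familiar from alternating projections between tangent sets [13].

Given $\gamma\in(0,1)$, define

$$a=1+\ln(1/\gamma),\quad m_*=\Big\lceil\frac{4qa}{\ln(1/\gamma)}\Big\rceil,\quad\Lambda=3\gamma^{-m_*},\quad M=q(1+2\Lambda^2).$$

For $j=1,\dots,q$ and $s<0$, let

$$E_j=[3ja,\,3ja+a]+3qa\mathbb Z,\qquad\psi_j(s)=\min\{1,\ d(\ln|s|,E_j)\}.$$

Distinct sets $E_j$ are at distance at least $2a>2$. Therefore, for each $s<0$,

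$$\psi_j(s)=1\quad\text{for all but at most one }j.\tag{10}$$

Let $T$ be the unit simplex in $R^q$, with vertices $e_1,\dots,e_q$, and define

$$F(u,s)=\{(u+Mt,\ g(t,s)):t\in T\},\qquad
g(t,s)=\begin{cases}\Lambda s,&s\ge0,\\ s\big(1+M\sum_jt_j\psi_j(s)\big),&s<0.\end{cases}\tag{11}$$

**Lemma 10.** *The problem given by (9) and (11) satisfies Assumption 3, with $X^*=\{0\}$ and a global error bound.*

*Proof.* Each value of $F$ is an affine image of $T$. The functions $s\psi_j(s)$ are $2$-Lipschitz on $s<0$ and tend to $0$ as $s\uparrow0$. So, for fixed $t$, the element in (11) is Lipschitz in $(u,s)$ with constant $L=1+2M$. This gives Assumption 3(i).

The origin is a solution because $\langle t,u\rangle\ge0$ on $X$. For $x\in X$ and $\xi\in F(x)$,

$$\langle\xi,x\rangle=\|u\|^2+M\langle t,u\rangle+s\,g(t,s)\ge\|x\|^2.$$

Thus there is no other solution, and (2) holds. Applying this inequality at a point $z\in X$ and using Lipschitz continuity, we obtain

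$$\langle\xi,z\rangle\ge\|z\|^2-L\|x-z\|\|z\|,\quad\forall x,z\in X,\ \xi\in F(x).\tag{12}$$

Take $z=x-r$ with $r=r(x,\xi)$. By (4), $\langle\xi,z\rangle\le\|r\|\|z\|$. Hence $\|z\|\le(1+L)\|r\|$ and $\|x\|\le(2+L)\|r\|$. $\square$

**Lemma 11.** *For this problem, let $x^k=(u,s)$ with $s>0$, and let $\xi^k\in F(x^k)$ be arbitrary. Then the last coordinate of $y^k$ is at most $-2s$, and every $\zeta\in F(y^k)$ satisfies*

$$\zeta_j\ge0\ \text{ and }\ \zeta_n+2s\zeta_j\le0\quad\text{for all but at most one }j\in\{1,\dots,q\}.\tag{13}$$

*Proof.* We have $x^k-\xi^k=(-Mt,(1-\Lambda)s)$ for some $t\in T$. Its projection onto $R^q_+\times R\supset X$ is $(0,(1-\Lambda)s)$, which lies in $X$. Hence $r^k=(u,\Lambda s)$. With $b=\sum_ju_j\in[s^2,1]$, it follows that $\|r^k\|^2\le(1+\Lambda^2)b$.

For $0\le m\le m_*$, the last coordinate of $x^k-\gamma^mr^k$ is $-\theta_m$, where

$$\theta_m=(\gamma^m\Lambda-1)s\in[2s,\Lambda s].$$

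For $m<m_*$ we have $\gamma^{m+1}\Lambda\ge3$, and so $1/\gamma\le\theta_m/\theta_{m+1}\le3/(2\gamma)$. The numbers $\ln\theta_m$ therefore span an interval of length at least $4qa$, with consecutive gaps smaller than $a$. Such an interval contains a whole component of each $E_j$. Thus every $E_j$ contains one of these numbers.

Choose $j$ with $u_j\ge b/q$, and then $m\le m_*$ with $\psi_j(-\theta_m)=0$. The element $\zeta\in F(x^k-\gamma^mr^k)$ given by $t=e_j$ satisfies

$$\langle\zeta,r^k\rangle\ge Mu_j-\theta_m\Lambda s\ge(1+2\Lambda^2)b-\Lambda^2b\ge\|r^k\|^2.$$

Hence $m_k\le m_*$, which proves the first claim.

Now let $\zeta\in F(y^k)$ correspond to any $t\in T$. Then $0\le\zeta_j\le1+Mt_j$ for all $j\le q$. Whenever $\psi_j(-\theta_{m_k})=1$, we have $-\zeta_n\ge2s(1+Mt_j)\ge2s\zeta_j$. By (10), this proves (13). $\square$

**Lemma 12.** *Let $X$ be given by (9), let $x=(u,s)\in X$, and let $0<\underline s\le s$. Suppose that $w\in R^n$ satisfies $w_j\ge0$ and $w_n+2\underline s\,w_j\le0$ for some $j\le q$. Then $(u',s')=P_X(x-w)$ satisfies*

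$$\underline s\le s'+2(s')^3.\tag{14}$$

*Proof.* We may assume $s'<\underline s$. Since $w_n\le0$, we have $s'<s-w_n$. A small increase of $s'$ would bring $(u',s')$ closer to $x-w$, so it must be infeasible. This forces $s'\ge0$ and $\sum_iu'_i=(s')^2$.

Since $s'<s\le1$, the points $(u'+(2s'\varepsilon+\varepsilon^2)e_j,\ s'+\varepsilon)$ belong to $X$ for small $\varepsilon>0$. Insert them in Lemma 1(i), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives

$$0\le2s'(u'_j-u_j+w_j)+s'-s+w_n.$$

Here $u'_j\le(s')^2$, $u_j\ge0$, and $2s'w_j+w_n\le0$. Thus $s\le s'+2(s')^3$, and (14) follows. $\square$

**Theorem 13.** *Let $n\ge3$, $p\le n-2$, and $\sigma,\gamma\in(0,1)$. Apply Algorithm 6 to the problem given by (9) and (11), which satisfies Assumption 3, from any $x^0=(u^0,s_0)\in X$ with $s_0>0$. For all selections $\xi^k,\zeta^k$ and all stepsizes allowed in Step 2, the run is infinite and*

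$$d(x^k,X^*)\ge\frac1{\sqrt{s_0^{-2}+4k}},\qquad d(y^k,X^*)\ge\frac2{\sqrt{s_0^{-2}+4k}},\quad\forall k\ge0.\tag{15}$$

*In particular, every run of Chen's method from such a point has $d(x^k,X^*)=\Theta(k^{-1/2})$.*

*Proof.* Let $s_k$ be the last coordinate of $x^k$, and put $\underline s_k=\min_{i\le k}s_i$. Suppose inductively that $\underline s_k>0$.

By Lemma 11, each direction $\zeta^i$ used in (6) satisfies (13) with $s=s_i$. There are at most $n-2$ such directions and $n-1$ indices, so some index $j$ is exceptional for none of them. Since $s_i\ge\underline s_k$, the vector $w=\sum_i\alpha_{k,i}\zeta^i$ satisfies $w_j\ge0$ and $w_n+2\underline s_kw_j\le0$.

Lemma 12 now gives $s_{k+1}>0$ and $\underline s_k\le\underline s_{k+1}+2\underline s_{k+1}^3$. By the convexity of $s\mapsto s^{-2}$,

$$\underline s_{k+1}^{-2}-\underline s_k^{-2}\le2\underline s_{k+1}^{-3}(\underline s_k-\underline s_{k+1})\le4.$$

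Summation proves the first bound in (15), and Lemma 11 gives the second. The last statement follows from Proposition 8. $\square$

The oscillation in (11) is there to defeat every selection rule. If $\zeta^k$ is a vertex, as happens when (5) is tested by the simplex method, a linear mapping plus a fixed simplex is enough.

**Corollary 14.** *Let $n\ge3$, let $X$ be given by (9), and let $F(u,s)=\{(u+28qt,\,3s):t\in T\}$. Then Assumption 3 holds. For all $\sigma,\gamma\in(0,1)$, $p\le n-2$, and $s_0>0$, the bounds (15) hold whenever each $\zeta^k$ is a vertex of $F(y^k)$.*

*Proof.* The proof of Lemma 10 applies with $L=3$. At $x^k=(u,s)$ with $s>0$, we have $r^k=(u,3s)$ and $\|r^k\|^2\le10b$, where $b=\sum_ju_j$. The vertices of $F(x^k-r^k)$ are $(28qe_j,-6s)$. One of them has inner product at least $28b-18s^2\ge10b$ with $r^k$, so $y^k=(0,-2s)$. All of them satisfy (13), and the proof of Theorem 13 applies. $\square$

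**Remark 15.** Both results remain true if $x^{k+1}$ is the projection of $x^k$ onto a nonempty set $\{x\in X:\langle\zeta^i,x\rangle\le b_i,\ i\in I\}$, where $I\subset\{0,\dots,k\}$, $|I|\le n-2$, and the $b_i$ are arbitrary. Indeed, the minimizer over $X$ of $\|x-x^k\|^2+\tau\sum_{i\in I}(\langle\zeta^i,x\rangle-b_i)_+^2$ has the form (6). It tends to that projection as $\tau\to\infty$, and (14) passes to the limit.

Next, we show that one more direction suffices for every problem satisfying Assumption 3. The following rule needs no knowledge of $L$, $\mu$, or $X^*$; by Lemma 5, the stopping test is simply $r^k=0$.

**Algorithm 16.** Let $n\ge2$. Run Algorithm 6 with $p=n-1$ and the following choices.

*Step 1.* Let $\xi^k$ be the centroid of $F(x^k)$, and let $\zeta^k$ maximize $\langle\cdot,r^k\rangle$ over $F(y^k)$.

*Step 2.* Call an update (6) with at most $n-1$ positive stepsizes a *full step* if

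$$\ell_i(x^{k+1})\le h_i/2\ \text{ for all }i\le k,\qquad\ell_i(x^{k+1})\ge0\ \text{ whenever }\alpha_{k,i}>0.\tag{16}$$

Take any full step if one exists. Otherwise take a *single step*: choose $i\le k$ maximizing $\ell_i(x^k)/\|\zeta^i\|$, and use only the stepsize $\alpha_{k,i}=\ell_i(x^k)/\|\zeta^i\|^2$.

A full step has length at least $h_k/(2\|\zeta^k\|)$, so it satisfies (8) by Lemma 7(ii). A single step has $\ell_i(x^{k+1})\ge0$ by Lemma 1(ii), so it satisfies (8) by Lemma 7(iii). Thus Proposition 8 applies. In the next two lemmas, we fix an infinite run under Assumption 3, with limit $\bar x$, and put $D_k=\|x^k-\bar x\|$. This sequence is positive and nonincreasing.

**Lemma 17.** *There is $K\ge1$ such that, for every $i$,*

- (i) *$D_i^2\le Kh_i$;*
- (ii) *$d(\zeta^i,F(\bar x))\le KD_i$;*
- (iii) *$\ell_i(x)\ge-Kh_i$ for all $x\in X$ with $\|x-\bar x\|\le D_i$.*

*Proof.* By Proposition 8 and Lemma 7(i), each of $D_i^2$, $\|r^i\|D_i$, and $\|r^i\|^2$ is at most $Ch_i$. This proves (i).

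Put $z^i=x^i-r^i$, and choose $\omega\in F(\bar x)$ with $\|\xi^i-\omega\|\le LD_i$. Lemma 5 gives $\bar x=P_X(\bar x-\omega)$, so $\|z^i-\bar x\|\le(1+L)D_i$. The same bound holds for $y^i\in[x^i,z^i]$, and Lipschitz continuity gives (ii).

For (iii), inequality (4) gives $\langle\xi^i,z^i-\bar x\rangle\le\langle r^i,x^i-\bar x\rangle-\|r^i\|^2\le\|r^i\|D_i$. Since $F(y^i)$ contains a point within $L\|r^i\|$ of $\xi^i$, the maximality of $\zeta^i$ gives

$$\langle\xi^i,r^i\rangle\le\langle\zeta^i,r^i\rangle+L\|r^i\|^2\le h_i/\underline\eta+L\|r^i\|^2.$$

Adding these bounds, we obtain $\langle\xi^i,x^i-\bar x\rangle\le Ch_i$. By (2), the function $\langle\cdot,x^i-\bar x\rangle$ is nonnegative on $F(x^i)$, and $\zeta^i$ lies within $L\|r^i\|$ of this set. Hence Lemma 2 yields

$$\langle\zeta^i,x^i-\bar x\rangle\le(n+1)\langle\xi^i,x^i-\bar x\rangle+L\|r^i\|D_i\le Ch_i.$$

For $x$ as in (iii), part (ii) and Lemma 5 give $\langle\zeta^i,x-\bar x\rangle\ge-CD_i^2$. Therefore

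$$\ell_i(x)=h_i-\langle\zeta^i,x^i-\bar x\rangle+\langle\zeta^i,x-\bar x\rangle\ge-Ch_i.\qquad\square$$

Carathéodory's theorem reduces a projection onto many halfspaces to $n$ directions, as in subgradient selection for bundle methods [14]. The next lemma shows that either one further direction can be removed, or a single direction already gives linear progress.

**Lemma 18.** *There is $c\in(0,1)$ such that $D_{k+1}^2\le(1-c^2)D_k^2$ at every single step.*

*Proof.* Suppose that no full step exists at iteration $k$. Let

$$S_k=\{x\in X:\ell_i(x)\le h_i/2,\ \forall i\le k\},\qquad v=P_{S_k}(x^k).$$

The point $\bar x\in X$ satisfies these inequalities strictly, so Lagrange multipliers exist:

$$x^k-v=\nu+\sum_{i\in I}\alpha_i\zeta^i,\qquad\nu\in N_X(v),\qquad\alpha_i>0,\ \ \ell_i(v)=h_i/2\quad(i\in I).\tag{17}$$

By Carathéodory's theorem for cones, we may take the vectors $\zeta^i$, $i\in I$, to be linearly independent. If $|I|\le n-1$, then $x^{k+1}=v$ is a full step by Lemma 1(i). Hence these vectors form a basis of $R^n$.

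Suppose that $N_X(v)$ contains a nonzero vector $\nu'=\sum_{i\in I}\beta_i\zeta^i$. Since $\langle\nu',v-\bar x\rangle\ge0$ and $\langle\zeta^i,v-\bar x\rangle\ge h_i/2>0$ for $i\in I$, some $\beta_i$ is positive. In (17), replace $\alpha_i$ by $\alpha_i-\tau\beta_i$ and $\nu$ by $\nu+\tau\nu'$, where $\tau=\min_{\beta_i>0}\alpha_i/\beta_i$. One coefficient vanishes, and again we have a full step. Consequently $N_X(v)=\{0\}$. In particular, $\nu=0$ and $X$ has nonempty interior.

Put $t_0=1/(4K+2)$ and $v_t=v+t(\bar x-v)\in S_k$ for $0\le t\le t_0$. By Lemma 17(iii),

$$\ell_i(v_t)\ge(1-t)h_i/2-tKh_i\ge h_i/4,\quad\forall i\in I.\tag{18}$$

Expand $x^k-v_t=\sum_{i\in I}\alpha_i(t)\zeta^i$. If some coefficient vanished on $[0,t_0]$, then $x^{k+1}=v_t$ would be a full step at the first such $t$. Thus $a_i:=\alpha_i(t_0)>0$ for all $i\in I$.

Let $w=x^k-v_{t_0}=\sum_ia_i\zeta^i$. Since $\|v-\bar x\|\le D_k$, we have $\|w\|\ge t_0D_k$. Using (18), Lemma 17(i), and $D_i\ge D_k$, we get

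$$\sum_ia_i\ell_i(x^k)=\|w\|^2+\sum_ia_i\ell_i(v_{t_0})\ge t_0D_k\Big(\|w\|+\sum_ia_iD_i\Big).\tag{19}$$

Fix a closed ball $B(\hat x,\rho)\subset X$ with $\rho>0$, independently of $k$. By Lemma 5, $\rho\|\omega\|\le\langle\omega,\hat x-\bar x\rangle$ for every $\omega\in F(\bar x)$. Lemma 17(ii) then gives $\rho\|\zeta^i\|\le\langle\zeta^i,\hat x-\bar x\rangle+CD_i$, and so

$$\sum_ia_i\|\zeta^i\|\le C\Big(\|w\|+\sum_ia_iD_i\Big).\tag{20}$$

By (19) and (20), $\max_i\ell_i(x^k)/\|\zeta^i\|\ge cD_k$. Lemma 7(iii) completes the proof. $\square$

It remains to count the full steps. We use a volume argument in the spirit of cutting-plane methods [15]. It is applied to the convex hull of the later iterates, an object used for descent curves in [16].

**Theorem 19.** *Let $n\ge2$ and let Assumption 3 hold. Then Algorithm 16, which uses at most $n-1$ directions per step, either stops at a solution or converges $R$-linearly to one.*

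*Proof.* Consider an infinite run and fix $m\ge1$. Let $x^{j_1},\dots,x^{j_N}$, with $j_1<\dots<j_N$, be those of $x^1,\dots,x^m$ that were produced by full steps. Put

$$G=\sup_i\|\zeta^i\|,\qquad\varepsilon=\frac{D_m^2}{2KG},\qquad\lambda=\frac1{4(K+2)}.$$

By Lemma 17(i), $G\varepsilon\le h_i/2$ for all $i\le m$. Also $h_0\le\langle\zeta^0,x^0-\bar x\rangle\le GD_0$, so $\varepsilon\le D_0$. Define

$$Q_{N+1}=B(\bar x,\varepsilon),\qquad Q_l=\operatorname{conv}\big(\{x^{j_l}\}\cup Q_{l+1}\big),\quad l=N,\dots,1.$$

Fix $l$ and put $i=j_l$. We claim that

$$-(K+1)h_i\le\ell_i\le h_i/2\quad\text{on }Q_{l+1}.$$

At the later iterates this follows from (16) and Lemma 17(iii). On the ball it follows from $-Kh_i\le\ell_i(\bar x)\le0$ and $G\varepsilon\le h_i/2$. Convexity gives the claim.

Since $\ell_i(x^i)=h_i$, we have $\ell_i\ge3h_i/4$ on the set $(1-\lambda)x^i+\lambda Q_{l+1}$. This set lies in $Q_l$ and is disjoint from $Q_{l+1}$. Hence $\operatorname{vol}Q_l\ge(1+\lambda^n)\operatorname{vol}Q_{l+1}$. As $Q_1\subset B(\bar x,D_0)$, we obtain $(1+\lambda^n)^N\le(D_0/\varepsilon)^n$, that is,

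$$D_m^2\le2KGD_0\,(1+\lambda^n)^{-N/n}.$$

On the other hand, Lemma 18 gives $D_m^2\le(1-c^2)^{m-N}D_0^2$. One of $N$ and $m-N$ is at least $m/2$, so

$$D_m^2\le\max\Big\{2KGD_0\,(1+\lambda^n)^{-m/(2n)},\ (1-c^2)^{m/2}D_0^2\Big\}.\qquad\square$$

## 4. Discussion

Under Assumption 3 and for $n\ge3$, Theorems 13 and 19 determine how many directions Algorithm 6 needs. With at most $n-2$ per step, the best rate that can be guaranteed is exactly $k^{-1/2}$. With $n-1$, a linear rate can be guaranteed. If $n$ directions are allowed, Step 2 of Algorithm 16 may be replaced by $x^{k+1}=P_{S_k}(x^k)$, since this update always satisfies (16).

The slow convergence is due to the method, as the problem in Theorem 13 is otherwise easy. By (12) and Lemma 1(iii), the iteration $x'=P_X(x-L^{-2}\xi)$ satisfies $(1+L^{-2})\|x'\|^2\le\|x\|^2$ for every $\xi\in F(x)$. The test (5), however, accepts a trial point as soon as one element of $F$ passes it, and the accepted point may offer only poor directions.

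The lower bound does not cover other line searches, nor steps that aggregate more than $n-2$ directions into one vector. Algorithm 16 serves to locate the threshold and is not intended as a practical method: it computes centroids, it stores all the functions $\ell_i$, and our estimate of its convergence factor deteriorates rapidly with $n$. We do not know whether storing only $n-1$ directions is enough for a linear rate.

## References

[1] A. N. Iusem and B. F. Svaiter, "A variant of Korpelevich's method for variational inequalities with a new search strategy," *Optimization*, vol. 42, pp. 309–321, 1997.

[2] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 765–776, 1999.

[3] Y. J. Wang, N. H. Xiu, and C. Y. Wang, "Unified framework of extragradient-type methods for pseudomonotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 111, pp. 641–656, 2001.

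[4] M. V. Solodov, "Convergence rate analysis of iterative algorithms for solving variational inequality problems," *Mathematical Programming*, vol. 96, pp. 513–528, 2003.

[5] Y. He, "A new double projection algorithm for variational inequalities," *Journal of Computational and Applied Mathematics*, vol. 185, pp. 166–173, 2006.

[6] T. Q. Bao and P. Q. Khanh, "A projection-type algorithm for pseudomonotone nonlipschitzian multivalued variational inequalities," in *Generalized Convexity, Generalized Monotonicity and Applications*, Springer, 2005.

[7] C. Fang and Y. He, "A double projection algorithm for multi-valued variational inequalities and a unified framework of the method," *Applied Mathematics and Computation*, vol. 217, pp. 9543–9551, 2011.

[8] M. Ye and Y. He, "A double projection method for solving variational inequalities without monotonicity," *Computational Optimization and Applications*, vol. 60, pp. 141–150, 2015.

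[9] R. S. Burachik and R. Díaz Millán, "A projection algorithm for non-monotone variational inequalities," arXiv:1609.09569.

[10] H. Chen, "An improved two-step method for generalized variational inequalities," 2013.

[11] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition, Cambridge University Press, 2014.

[12] D. Aussel, Y. García, and N. Hadjisavvas, "Single-directional property of multivalued maps and variational systems," *SIAM Journal on Optimization*, vol. 20, pp. 1274–1285, 2009.

[13] J. M. Borwein, G. Li, and L. Yao, "Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets," *SIAM Journal on Optimization*, vol. 24, pp. 498–527, 2014.

[14] K. C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*, Springer, 1985.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

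[16] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.
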